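\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\renewcommand{\models}{\vDash}
\newcommand{\infers}{\vdash}
\newcommand{\cont}{\mathfrak{c}}
\newcommand{\at}{\operatorname{at}}
\newcommand{\res}{\mathord{\upharpoonright}}
\newcommand{\down}{\mathord{\downarrow}}

\title{Infinitely Many Premises in Real-valued Logics:\\
Strong Completeness and Normal Spanning Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fagin, Riegel, and Gray axiomatized inference from finitely many multi-dimensional sentences, uniformly in the underlying real-valued logic.
We let one of their rules take infinitely many premises.
For every truth-functional real-valued logic, the resulting system is sound and complete for arbitrary sets of premises in countably many atoms.
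For uncountably many atoms, completeness depends on the graph that says which atoms may occur together in a premise.
With at most continuum many atoms, the system is complete on a graph if and only if every component of the graph has a normal spanning tree.
For graphs of unrestricted size, this equivalence is independent of ZFC${}+{}$GCH, provided that ZFC is consistent.
We also show that countable proofs suffice when the connectives are Borel, the premises are countably many analytic sentences, and the conclusion is coanalytic.
They do not suffice if one coanalytic premise, or an analytic conclusion, is allowed.
\end{abstract}

\begin{quote}\small
\textbf{Significance statement.}
A knowledge base about an unbounded process, or about every point of a feature space, contains infinitely many statements.
This work gives conditions under which all consequences of such a knowledge base can be derived, by an infinitary proof in which each line mentions only finitely many truth values.
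\end{quote}

\noindent
In a real-valued logic, a formula takes a truth value in $[0,1]$, and what we know about such values is usually partial.
Fagin, Riegel, and Gray \cite{frg} express this knowledge by \emph{multi-dimensional sentences}, or \emph{MD-sentences}.
The MD-sentence $(\sigma_1,\ldots,\sigma_k;S)$ asserts that the tuple of values of the formulas $\sigma_1,\ldots,\sigma_k$ belongs to the set $S$.
Their main theorem is that one axiom and six rules derive every consequence of a \emph{finite} set of MD-sentences, whatever the connectives and whatever the sets $S$.
Badia, Fagin, and Noguera \cite{bfn} carried the theorem over to first-order and modal logic, again for finite sets of premises.

Infinite sets of premises arise naturally.
A recurrent network has an atomic proposition, or \emph{atom}, for each neuron at each time step.
A predicate evaluated on real vectors, as in logic tensor networks \cite{ltn}, gives continuum many ground atoms.
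Finite proofs cannot handle all such sets.
The sentences $(A;(0,1/n])$, for $n\geq 1$, have no common model, although any finitely many of them do.
This example uses no connectives, so it also gives a negative answer to the question, raised in the preprint of \cite{frg}, of whether G\"odel logic is an exception.
Some infinitary rule is therefore needed.
Complete infinitary calculi are known for particular families of fuzzy logics (see Section~\ref{sec:related}), but we know of none for MD-sentences.

\paragraph{This paper.}
We call a system \emph{strongly complete} if it derives every consequence of every set of premises, finite or infinite.
(The preprint of \cite{frg} uses this term for finite sets.)
We make one change to the system of \cite{frg}: the rule that intersects two sets may now intersect any number of them.
The sentences stay the same, and in particular they stay finite-dimensional.
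Write $\cont=2^{\aleph_0}$.
Our results are as follows.
\begin{enumerate}
\item
For countably many atoms, the system is sound and strongly complete.
No assumption is made on the truth functions, the sets $S$, or the number of premises.
More generally, let $G$ be a graph on the atoms, of any size, such that atoms occurring in a common premise are adjacent.
Completeness holds whenever every component of $G$ has a normal spanning tree, the infinite analogue of a depth-first search tree (Theorem~\ref{thm:main}).
\item
For graphs with at most $\cont$ vertices, this condition is also necessary for completeness to hold for all premise sets over $G$ (Theorem~\ref{thm:exact}).
\item
The condition is necessary for all graphs under the axiom of constructibility, and for all graphs with at most $\aleph_\omega$ vertices under the generalized continuum hypothesis (GCH).
It is relatively consistent with GCH that necessity fails at $\aleph_{\omega+1}$ (Theorem~\ref{thm:indep}).
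Changing the rules does not remove the dependence on set theory: strong completeness for all sets of atoms, with a fixed bound on the number of premises of a rule, is possible exactly when an $\omega_1$-strongly compact cardinal exists (Theorem~\ref{thm:large}).
\item
A consequence of countably many premises may need a proof with $\cont$ lines.
Countably many lines suffice for countably many premises if $G$ has no infinite path (Theorem~\ref{thm:ray}), or if the truth functions are Borel, the premises are analytic, and the conclusion is coanalytic (Theorem~\ref{thm:analytic}).
The latter result fails for one coanalytic premise and for an analytic conclusion (Theorem~\ref{thm:sharp}).
\end{enumerate}

\paragraph{Overview.}
Section~\ref{sec:models} defines models, sentences, and the graph notions we need, and Section~\ref{sec:axioms} presents the system.
Section~\ref{sec:completeness} proves soundness and completeness.
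Section~\ref{sec:converse} proves the converse up to the continuum, and Section~\ref{sec:beyond} treats larger sets of atoms.
Section~\ref{sec:size} is about the size of proofs.
Section~\ref{sec:weights} adds weights and quantifiers.
Section~\ref{sec:related} compares our results and methods with earlier work.

\section{Models and sentences}\label{sec:models}

We work in ZFC.
A \emph{real-valued logic} is a set of connectives, where each connective $\alpha$ has an arity $r\geq 1$ and an arbitrary \emph{truth function} $f_\alpha\colon[0,1]^r\to[0,1]$.
Fix such a logic, and a nonempty set of atoms of any cardinality.
Formulas are finite expressions built from the atoms by the connectives.
A \emph{model} $M$ maps the atoms to $[0,1]$, and thereby gives each formula a value.

A \emph{sentence} is an MD-sentence $\delta=(\sigma_1,\ldots,\sigma_k;S)$.
Here $k\geq1$, the \emph{components} $\sigma_i$ are distinct formulas, and the \emph{information set} $S$ is any subset of $[0,1]^k$.
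A model satisfies $\delta$ if the tuple of values of the components is in $S$.
We write $\Gamma\models\gamma$ if $\gamma$ holds in all models of the set $\Gamma$.
The finite set of atoms occurring in $\delta$ is denoted by $\at(\delta)$.

We call a sentence \emph{Borel}, \emph{analytic}, or \emph{coanalytic} if its information set is.
A \emph{rational interval} is a subinterval of $[0,1]$ with rational endpoints; it may be open, closed, half-open, or a single point.
A \emph{clause} is a sentence whose components are atoms and whose information set is the complement of a product of rational intervals.

A \emph{partial model} is a map $p$ from a finite set of atoms to $[0,1]$.
It \emph{violates} $\delta$ if it is defined on all of $\at(\delta)$ and makes $\delta$ false.
If $F$ is a nonempty finite set of atoms and $T\subseteq[0,1]^F$, then $(F;T)$ is the sentence with information set $T$ whose components are the members of $F$ in some fixed order.
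If $\at(\delta)\subseteq F$, then $[\delta]_F$ is the set of $p\in[0,1]^F$ that make $\delta$ true.

Let $G$ be a simple graph whose vertices are the atoms.
A set $\Gamma$ of sentences is \emph{over} $G$ if $\at(\delta)$ is a clique of $G$ for every $\delta\in\Gamma$.
A rooted spanning tree of a connected graph is \emph{normal} if the two ends of every edge of the graph are comparable in the tree order.
An \emph{elimination order} of $G$ is a partial order $\preceq$ on its vertices such that adjacent vertices are comparable and each set $\down v=\{u: u\preceq v\}$ is a finite chain.
A countable graph has one: list its vertices in a sequence.
The next lemma is a version of a criterion of Jung \cite{jung}, and we include its short proof.

\begin{lemma}\label{lem:nst}
A graph has an elimination order if and only if each of its components has a normal spanning tree.
\end{lemma}
\begin{proof}
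The tree orders of normal spanning trees of the components together form an elimination order.

Conversely, let $\preceq$ be an elimination order.
Every nonempty connected set $C$ has a least vertex.
To see this, choose $v\in C$ with $\down v$ as small as possible.
If $v\preceq w$ and $w'\in C$ is adjacent to $w$, then $w'$ is comparable with $v$, and so $v\preceq w'$.
By connectedness, $v$ is least in $C$.

Given a connected set $C$ and a starting vertex $r\in C$, take a path $P$ in $C$ from $r$ to the least vertex of $C$.
For each component $C'$ of $C-P$, let $u$ be the last vertex of $P$ that has a neighbor $r'$ in $C'$.
Add the edge $ur'$, and repeat the construction with $C'$ and $r'$.
Starting from a component of the graph, $\omega$ rounds give a rooted tree.
It reaches every vertex $v$ of the component, because the sets $C$ containing $v$ in successive rounds have distinct least vertices, all in $\down v$.
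When an end $w$ of an edge is first put on a path $P$, the other end is on $P$ or in a set $C'$ that is attached at or above $w$.
So the tree is normal.
\end{proof}

\section{Axioms and inference rules}\label{sec:axioms}

Write $\bar\sigma$ for $\sigma_1,\ldots,\sigma_k$.
Following \cite{frg}, call a tuple $(s_1,\ldots,s_k)$ \emph{good} for $\bar\sigma$ if $s_m=f_\alpha(s_{i_1},\ldots,s_{i_r})$ whenever $\sigma_m$ is the formula $\alpha(\sigma_{i_1},\ldots,\sigma_{i_r})$.
The axiom is
\begin{equation}\label{ax}
(\sigma;[0,1]),
\end{equation}
and the rules are these.
\begin{align}
&\text{From }(\bar\sigma;S)\text{ infer the result of permuting }\bar\sigma\text{ and the coordinates of }S\text{ alike.}\label{perm}\\
&\text{From }(\bar\sigma;S)\text{ infer }(\bar\sigma,\tau_1,\ldots,\tau_r;S\times[0,1]^r).\label{add}\\
&\text{From a nonempty family }(\bar\sigma;S_i),\ i\in I,\text{ infer }(\bar\sigma;\textstyle\bigcap_{i\in I}S_i).\label{intersect}\\
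&\text{From }(\bar\sigma,\tau_1,\ldots,\tau_r;S)\text{ infer }(\bar\sigma;S'),\text{ where }S'\text{ is the projection of }S.\label{proj}\\
&\text{From }(\bar\sigma;S)\text{ infer }(\bar\sigma;S'),\text{ where }S'\supseteq S.\label{superset}\\
&\text{From }(\bar\sigma;S)\text{ infer }(\bar\sigma;S'),\text{ where }S'\text{ consists of the good tuples in }S.\label{good}
\end{align}
The system of \cite{frg} is the case $|I|=2$.

A \emph{proof} of $\gamma$ from $\Gamma$ is a sequence of sentences, called \emph{lines}, indexed by the ordinals $\alpha\leq\theta$ for some $\theta$.
Line $\theta$ is $\gamma$, and every line is an axiom, belongs to $\Gamma$, or follows from earlier lines by a rule.
We write $\Gamma\infers\gamma$ if there is such a proof.
Its \emph{size} is the cardinality of its set of indices, and it is \emph{Borel} if all its lines are.

Proofs can be concatenated.
So if $\kappa$ is infinite, and a rule is applied to at most $\kappa$ premises that have proofs of size at most $\kappa$, then its conclusion has such a proof too.
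An application of Rule~(\ref{intersect}) never needs more than $\cont$ premises, since it is enough to keep one for each excluded tuple.
By induction, every provable sentence has a proof of size at most $\cont$.

We say that the system is \emph{complete on $G$} if $\Gamma\models\gamma$ implies $\Gamma\infers\gamma$ for every $\Gamma$ over $G$ and every sentence $\gamma$.
The conclusion $\gamma$ is not required to be over $G$.

\section{Soundness and completeness}\label{sec:completeness}

We need four lemmas.
The first deals with finitely many atoms, and uses the argument of \cite{frg}.

\begin{lemma}\label{lem:local}
Assume that only finitely many atoms occur in $\Delta$, and that $\Delta\models\delta$.
Then $\delta$ has a proof from $\Delta$ of size at most $|\Delta|+\aleph_0$.
If $\Delta$ is countable, and the truth functions and the sentences in $\Delta\cup\{\delta\}$ are Borel, then this proof can be taken to be Borel.
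\end{lemma}
\begin{proof}
First let $\Delta=\{\delta'\}$.
Let $H$ consist of the components of $\delta'$ and $\delta$ and all their subformulas.
Use Rule~(\ref{add}) to extend $\delta'$ to the components $H$, apply Rule~(\ref{good}), and use Rule~(\ref{perm}) to put the components of $\delta$ first.
By induction on formulas, each remaining tuple lists the values of the members of $H$ in some model.
That model satisfies $\delta'$, and hence $\delta$.
So the information set is contained in $S\times[0,1]^r$, where $S$ is the information set of $\delta$.
Rule~(\ref{superset}), followed by Rule~(\ref{proj}) if $r>0$, gives $\delta$.
Under the Borel assumptions the good tuples form a Borel set, and so all these lines are Borel.

In the general case we may assume that $\Delta$ is nonempty, by adding an axiom.
Let $F$ be its set of atoms.
By the first case, each $\delta'\in\Delta$ yields $(F;[\delta']_F)$.
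One application of Rule~(\ref{intersect}) gives a single sentence equivalent to $\Delta$, and this yields $\delta$ by the first case again.
A countable intersection of Borel sets is Borel, which gives the last claim.
\end{proof}

The second lemma is our tool for showing that proofs do not exist, or must be long.

\begin{lemma}\label{lem:rank}
Let $(W^\alpha)_{\alpha\leq\theta}$ be sets of partial models, none of which violates a member of $\Gamma$.
Assume that whenever $\beta<\alpha\leq\theta$, we have $W^\alpha\subseteq W^\beta$, and for each finite set $F$ of atoms, each member of $W^\alpha$ has an extension in $W^\beta$ that is defined on $F$.
Then for $\alpha\leq\theta$, no member of $W^\alpha$ violates line $\alpha$ of a proof from $\Gamma$.
\end{lemma}
\begin{proof}
The axiom holds in every model, and each rule preserves truth in each model.
For Rule~(\ref{good}), this is because the tuple of values in a model is good.

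Let $\alpha$ be least such that some $p\in W^\alpha$ violates line $\alpha$.
That line must be obtained by a rule.
If the rule is not Rule~(\ref{proj}), then every atom of a premise occurs in the conclusion.
So $p$ violates a premise, say line $\beta<\alpha$, although $p\in W^\beta$.
If the rule is Rule~(\ref{proj}), with premise line $\beta$, extend $p$ to some $q\in W^\beta$ defined on the atoms of that premise.
Then $q$ violates the conclusion, and hence line $\beta$.
Both cases contradict the choice of $\alpha$.
\end{proof}

A \emph{strategy} for $\Gamma$ is a nonempty set $W$ of partial models such that
(a) no member of $W$ violates a member of $\Gamma$,
(b) $W$ is closed under restrictions, and
(c) for each atom $A$, each member of $W$ has an extension in $W$ defined at $A$.
Intuitively, a strategy lets us answer any finite sequence of questions about values of atoms without contradicting $\Gamma$.
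Strategies describe provability exactly, however many atoms there are.

\begin{lemma}\label{lem:strategy}
$\Gamma\infers\gamma$ if and only if no member of any strategy for $\Gamma$ violates $\gamma$.
\end{lemma}
\begin{proof}
For the ``only if'' direction, apply Lemma~\ref{lem:rank} with every $W^\alpha$ equal to the given strategy.

Now assume $\Gamma\nvdash\gamma$.
For each nonempty finite set $F$ of atoms, let $W_F$ be the intersection of all $T$ such that $\Gamma\infers(F;T)$.
The set $[0,1]^F$ is one such $T$.
By Rule~(\ref{intersect}), we have $\Gamma\infers(F;W_F)$.
We now apply Lemma~\ref{lem:local} several times.

If $\delta\in\Gamma$ and $\at(\delta)\subseteq F$, then $\Gamma\infers(F;[\delta]_F)$, so no member of $W_F$ violates $\delta$.
Next, let $F\subseteq F'$, and let $T$ be the projection of $W_{F'}$ to $F$.
The sentence $(F';W_{F'})$ implies $(F;T)$, so $W_F\subseteq T$.
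The sentence $(F;W_F)$ implies $(F';\{q:q\res F\in W_F\})$, so $T\subseteq W_F$.
Thus $W_{F'}$ projects exactly onto $W_F$.
Finally, some member of $W_{\at(\gamma)}$ violates $\gamma$, since otherwise $\Gamma\infers\gamma$.

Every $W_F$ is nonempty, because $W_{F\cup\at(\gamma)}$ projects onto both $W_F$ and $W_{\at(\gamma)}$.
So the union of the sets $W_F$, together with the empty map, is a strategy with a member that violates $\gamma$.
\end{proof}

Say that a model \emph{follows} a strategy $W$ on $G$ if its restriction to each finite clique of $G$ belongs to $W$.
Single vertices count as cliques.

\begin{lemma}\label{lem:follow}
Let $\Gamma$ be over $G$, and assume that every strategy for $\Gamma$ is followed on $G$ by some model.
Then $\Gamma\models\gamma$ implies $\Gamma\infers\gamma$.
\end{lemma}
\begin{proof}
Assume $\Gamma\nvdash\gamma$.
By Lemma~\ref{lem:strategy}, some member $p$ of a strategy $W$ violates $\gamma$.
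Let $W'$ be the set of partial models $q$ such that $q\cup p$ is a function that belongs to $W$.
Then $W'$ contains the empty map, is contained in $W$, and is closed under restrictions.
To extend $q\in W'$ to an atom $A$, extend $q\cup p$ to $A$ within $W$, and use the resulting value of $A$.
So $W'$ is a strategy.

Let $M$ follow $W'$ on $G$.
Since $\Gamma$ is over $G$, the model $M$ satisfies $\Gamma$.
Since single vertices are cliques, $M$ extends $p$, and so it falsifies $\gamma$.
\end{proof}

\begin{theorem}\label{thm:main}
For every real-valued logic the system is sound, and it is complete on every graph whose components have normal spanning trees.
In particular, if at most countably many atoms occur in $\Gamma$, then $\Gamma\models\gamma$ if and only if $\Gamma\infers\gamma$.
\end{theorem}
\begin{proof}
The finite restrictions of a model of $\Gamma$ form a strategy for $\Gamma$.
So soundness follows from Lemma~\ref{lem:strategy}.

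For completeness, let $\preceq$ be an elimination order of the graph $G$, let $\Gamma$ be over $G$, and let $W$ be a strategy for $\Gamma$.
We define $M(v)$ by recursion on the size of $\down v$, so that $M\res\down v\in W$.
The set $\down v\setminus\{v\}$ is empty or is of the form $\down u$.
Hence $M$ is already defined there, and its restriction to this set is in $W$.
Condition~(c) provides a value for $v$.

Every nonempty finite clique is a chain, and so it is contained in some $\down v$.
By Condition~(b), the model $M$ follows $W$ on $G$, and Lemma~\ref{lem:follow} applies.

For the last statement, join every two atoms that occur in $\Gamma$ and leave the other atoms isolated.
This graph has an elimination order.
\end{proof}

The theorem covers many uncountable graphs.
For example, a connected graph that contains no subdivision of an infinite complete graph has a normal spanning tree (see \cite[Theorem~6.1]{pitz}).
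So the system is complete on all forests and all planar graphs.

\section{Where completeness fails}\label{sec:converse}

Call a relation $R\subseteq[0,1]^2$ \emph{clausal} if its complement is a union of products of two rational intervals.
Equality is clausal.
So is every relatively closed subset of $(0,1]^2$.
An \emph{obstruction} on $G$ is a set of sentences $(u,v;R)$, with $uv$ an edge of $G$ and $R$ clausal, that has a strategy but no model.

\begin{lemma}\label{lem:obstruction}
If there is an obstruction on $G$, then there is a set $\Gamma$ of 2-dimensional clauses over $G$ such that $\Gamma\models(A;\emptyset)$ and $\Gamma\nvdash(A;\emptyset)$ for every atom $A$.
\end{lemma}
\begin{proof}
Replace each sentence $(u,v;R)$ by the clauses on $u,v$ that exclude the products of rational intervals disjoint from $R$.
This changes neither the models nor the strategies.
Every strategy has a member defined at $A$, and that member violates $(A;\emptyset)$.
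Now apply Lemma~\ref{lem:strategy}.
\end{proof}

Recall that $H$ is a \emph{minor} of $G$ if there are disjoint nonempty connected sets $B_x$ in $G$, one for each vertex $x$ of $H$, such that $G$ has an edge between $B_x$ and $B_y$ whenever $xy$ is an edge of $H$.

\begin{lemma}\label{lem:minor}
If there is an obstruction on a minor $H$ of $G$, then there is one on $G$.
\end{lemma}
\begin{proof}
Impose equality on every edge inside each $B_x$.
For each sentence $(x,y;R)$ of the obstruction on $H$, choose adjacent $u\in B_x$ and $v\in B_y$, and impose $(u,v;R)$.
A model of these sentences would be constant on each $B_x$, and so would give a model of the obstruction on $H$.

Let $W$ be a strategy for the obstruction on $H$.
Take all partial models $p$ for which some $q\in W$ satisfies $q(x)=p(v)$ whenever $v\in B_x$ and $p(v)$ is defined.
They satisfy Conditions~(a) and (b).
To extend $p$ to $v\in B_x$, extend $q$ to $x$.
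A vertex outside the sets $B_x$ may be given any value.
\end{proof}

It is convenient to let atoms take values in other spaces.
Let $X$ be the topological sum of compact spaces $X_1,X_2,\ldots$, each of which embeds in the Cantor space.
Embed $X_n$ in the interval $(1/(n+1),1/n)$.
This identifies $X$ with a closed subspace of $(0,1]$, and every closed relation on $X$ becomes clausal.

\begin{lemma}\label{lem:small}
If $H$ has at most $\cont$ vertices and no elimination order, then there is an obstruction on $H$.
\end{lemma}
\begin{proof}
Some component of $H$ has no elimination order.
By Lemma~\ref{lem:minor} we may assume that $H$ is this component, so that every vertex lies on an edge.
Identify the vertices with distinct points of $2^\omega$.
Let $X$ be the sum of the spaces $(2^\omega)^n$ for $n\geq1$, so that the points of $X$ are nonempty finite sequences.
For each edge $uv$, impose the closed relation which says that
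\begin{quote}
the value of $u$ is a sequence ending in $u$, the value of $v$ is a sequence ending in $v$, and one of these sequences is an initial segment of the other.
\end{quote}

For each list $v_1,\ldots,v_n$ of distinct vertices, consider the partial model that sends $v_i$ to $(v_1,\ldots,v_i)$.
It violates none of the sentences, and it can be extended to a new vertex by lengthening the list.
So these partial models and their restrictions form a strategy.

Suppose that $M$ were a model.
Then $M$ is injective, since $M(v)$ ends in $v$.
Put $u\preceq v$ if $M(u)$ is an initial segment of $M(v)$.
This is an elimination order, which is a contradiction.
\end{proof}

\begin{theorem}\label{thm:exact}
Assume that each vertex of $G$ has at most $\cont$ neighbors, as is the case if there are at most $\cont$ atoms.
For every real-valued logic, the following are equivalent.
\begin{enumerate}
\item The system is complete on $G$.
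\item Every unsatisfiable set of 2-dimensional clauses over $G$ proves a sentence $(A;\emptyset)$.
\item Every component of $G$ has a normal spanning tree.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:main} shows that the third condition implies the first, and the second is a special case of the first.
Assume that some component has no normal spanning tree.
It has at most $\cont$ vertices, and by Lemma~\ref{lem:nst} it has no elimination order.
By Lemmas~\ref{lem:small}, \ref{lem:minor}, and \ref{lem:obstruction}, the second condition fails.
\end{proof}

\section{Beyond the continuum}\label{sec:beyond}

The proof of Lemma~\ref{lem:small} stores names of atoms in truth values, which is impossible when there are more than $\cont$ atoms.
We now show that ZFC does not decide whether Theorem~\ref{thm:exact} holds for all graphs.
We use three results from the literature.

\paragraph{Forbidden minors.}
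Pitz \cite[Theorem~1.2 and Definition~5.1]{pitz} proved that a connected graph with no normal spanning tree has a minor of one of two kinds.
A \emph{$(\lambda,\lambda^+)$-graph}, for an infinite cardinal $\lambda$, is a bipartite graph with sides of sizes $\lambda$ and $\lambda^+$, in which every vertex of the larger side has infinite degree.
A \emph{$(\kappa,S)$-graph} has a regular uncountable cardinal $\kappa$ as its vertex set.
Here $S\subseteq\kappa$ is a stationary set of ordinals of cofinality $\omega$, and for each $s\in S$ the neighbors of $s$ below $s$ form a countable set with supremum $s$.

\paragraph{Diamonds.}
For a stationary subset $S$ of a regular uncountable $\kappa$, the principle $\diamondsuit_S$ provides functions $g_s\colon s\to s$, for $s\in S$, such that every $g\colon\kappa\to\kappa$ extends $g_s$ for stationarily many $s$.
The axiom of constructibility $V=L$ implies GCH and all instances of $\diamondsuit_S$ \cite{jensen}.
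If $\kappa=\chi^+=2^\chi$ with $\chi$ uncountable, and no member of $S$ has the same cofinality as $\chi$, then $\diamondsuit_S$ holds \cite{diamonds}.

\paragraph{Uniformization.}
Eklof and Shelah \cite{es} proved that Shelah's uniformization principle is consistent with ZFC${}+{}$GCH, if ZFC is consistent; see also \cite{trlifaj}.
We need the following instance of the principle.
\begin{quote}
(U) There are a stationary set $S\subseteq\omega_{\omega+1}$ and strictly increasing sequences $\eta_s\colon\omega\to s$ with supremum $s$, for $s\in S$, with this property.
For all functions $c_s\colon\omega\to\omega_2$, for $s\in S$, there is $h\colon\omega_{\omega+1}\to\omega_2$ such that for each $s\in S$, we have $h(\eta_s(i))=c_s(i)$ for all but finitely many $i$.
\end{quote}

The next lemma builds an obstruction from only countably many truth values.

\begin{lemma}\label{lem:guess}
Let $S$ be a set of vertices of $H$.
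For each $s\in S$, let $N_s$ be a countably infinite set of neighbors of $s$, and let $f_s\colon N_s\to\omega$.
Assume that every function from the vertices of $H$ to $\omega$ extends some $f_s$.
Then there is an obstruction on $H$.
\end{lemma}
\begin{proof}
List $N_s$ without repetitions as $v_{s,0},v_{s,1},\ldots$.
Let the atoms take values in the discrete space $\omega\times\omega$, and write $(a(v),b(v))$ for the value of $v$.
For each $s\in S$ and $i<\omega$, impose on the edge between $s$ and $v_{s,i}$ the relation
\[
b(s)\neq i\quad\text{or}\quad a(v_{s,i})\neq f_s(v_{s,i}).
\]
In a model, the function $a$ (taken to be $0$ at atoms that occur in no sentence) would extend some $f_s$.
The sentence for $s$ and $i=b(s)$ would then be false.
So there is no model.

We claim that the partial models with values in $\omega\times\omega$ that violate no sentence form a strategy.
To extend such a $p$ to a new vertex $v$, choose $a(v)$ different from $f_s(v_{s,b(s)})$ for each of the finitely many $s\in S$ in the domain of $p$.
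If $v\in S$, choose $b(v)$ so that $v_{v,b(v)}$ is outside the domain of $p$; otherwise put $b(v)=0$.
No sentence is violated.
\end{proof}

Uniformization has the opposite effect: it turns strategies into models.

\begin{lemma}\label{lem:unif}
Assume GCH and \textup{(U)}.
There is a bipartite graph $G$ with $\aleph_{\omega+1}$ vertices and no elimination order such that, for every real-valued logic, the system is complete on $G$.
\end{lemma}
\begin{proof}
Let $T$ be the set of finite sequences $\eta_s\res n$ with $s\in S$ and $n\geq1$.
The two sides of $G$ are $S$ and $T$, and $s$ is adjacent to the sequences $\eta_s\res n$.

Suppose that $\preceq$ is an elimination order.
Each $s\in S$ has infinitely many neighbors, while $\down s$ is finite, so $s\preceq t_s$ for some neighbor $t_s$.
The last entry of $t_s$ is an ordinal less than $s$.
By Fodor's lemma, it is the same ordinal $\beta$ for $\aleph_{\omega+1}$ many $s$.
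At most $\aleph_\omega$ increasing finite sequences end in $\beta$.
So some $t$ equals $t_s$ for infinitely many $s$, and $\down t$ is infinite, which is a contradiction.

Now let $W$ be a strategy for a set of sentences over $G$.
By Lemma~\ref{lem:follow}, it is enough to find a model that follows $W$.
For $s\in S$ and $n\geq1$, let $K_{s,n}$ be the set of tuples $(y,x_1,\ldots,x_n)$ such that the partial model
\[
s\mapsto y,\qquad \eta_s\res i\mapsto x_i\quad(1\leq i\leq n)
\]
belongs to $W$.
Under GCH, the cubes $[0,1]^m$ have $2^{\cont}=\aleph_2$ subsets in all, so we may apply (U) with $c_s(n-1)=K_{s,n}$.
For $t\in T$, let $K(t)$ be the value of $h$ at the last entry of $t$.
Then
\begin{equation}\label{eventually}
\text{for each }s\in S,\text{ we have }K(\eta_s\res n)=K_{s,n}\text{ for all sufficiently large }n.
\end{equation}
We may assume that each $t\in T$, of length $n$ say, has a neighbor $s(t)$ with $K(t)=K_{s(t),n}$.
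If it has none, choose any neighbor $s(t)$ and redefine $K(t)$ accordingly.
This destroys none of the equalities in (\ref{eventually}).

By recursion on the length $n$ of $t$, we choose numbers $x(t)$ and $y(t)$ such that
\[
(y(t),x(t\res1),\ldots,x(t\res n))\in K(t).
\]
The number $y(t)$ is a tentative value for the neighbors of $t$.
A choice is always possible.
Indeed, the partial model that sends $t\res i$ to $x(t\res i)$ for $1\leq i<n$ belongs to $W$: it is empty if $n=1$, and otherwise it is a restriction of the member of $W$ given by the previous step.
We can extend it within $W$ to $t$ and $s(t)$.
If $n>1$ and some choice has $y(t)=y(t\res(n-1))$, then we make such a choice.

Fix $s\in S$, and let $m\geq1$ be such that $K(\eta_s\res n)=K_{s,n}$ for all $n\geq m$.
By Condition~(c), every tuple in $K_{s,n}$ extends to a tuple in $K_{s,n+1}$.
Hence $y(\eta_s\res(n+1))=y(\eta_s\res n)$ for all $n\geq m$.
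Let $M(s)$ be this eventual value, and let $M(t)=x(t)$ for $t\in T$.
For $n\geq m$, the restriction of $M$ to $\{s,\eta_s\res1,\ldots,\eta_s\res n\}$ belongs to $W$.
Since $G$ is bipartite, each clique has at most two vertices and lies in one of these sets.
So $M$ follows $W$ on $G$.
\end{proof}

\begin{theorem}\label{thm:indep}
Consider the statement that, for every real-valued logic, the system is complete on $G$ if and only if every component of $G$ has a normal spanning tree.
\begin{enumerate}
\item Under $V=L$, the statement holds for all graphs $G$.
\item Under GCH, it holds for all graphs with at most $\aleph_\omega$ vertices.
\item If ZFC is consistent, then it is consistent with ZFC${}+{}$GCH that the statement fails for a graph with $\aleph_{\omega+1}$ vertices.
\end{enumerate}
\end{theorem}
\begin{proof}
The third part follows from Lemmas~\ref{lem:unif} and \ref{lem:nst}.
For the first two, Theorem~\ref{thm:main} gives the ``if'' direction.
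For the ``only if'' direction, by Pitz's theorem and Lemmas~\ref{lem:obstruction} and \ref{lem:minor}, it is enough to find an obstruction on each minor $H$ of $G$ that is of one of the two forbidden kinds.

Let $H$ be a $(\lambda,\lambda^+)$-graph.
By GCH, there are $\lambda^+$ functions from its smaller side to $\omega$.
Index them by the vertices $s$ of the larger side, and restrict the function with index $s$ to a countably infinite set of neighbors of $s$.
Lemma~\ref{lem:guess} applies.

Let $H$ be a $(\kappa,S)$-graph, and assume $\diamondsuit_S$.
Let $N_s$ be the set of neighbors of $s$ below $s$.
Let $f_s$ be $g_s\res N_s$ if this takes values in $\omega$, and the zero function otherwise.
Again Lemma~\ref{lem:guess} applies.
This proves the first part.

In the second part, $\kappa=\aleph_n$ with $1\leq n<\omega$.
If $n\geq2$, then $\diamondsuit_S$ holds by \cite{diamonds}, with $\chi=\aleph_{n-1}$.
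If $n=1$, we use Lemma~\ref{lem:small}, and must check that $H$ has no elimination order $\preceq$.
Given one, each $s\in S$ would have a neighbor $t_s<s$ with $s\preceq t_s$.
By Fodor's lemma, some $t$ would equal $t_s$ for infinitely many $s$, and $\down t$ would be infinite.
\end{proof}

One may ask whether different rules could be strongly complete for all sets of atoms.
By an \emph{axiom system} we mean any set of rules ``from $\Delta$ infer $\delta$'' between MD-sentences, with proofs as in Section~\ref{sec:axioms}.
Some bound on $|\Delta|$ is needed to make the question nontrivial.
An uncountable cardinal $\kappa$ is \emph{$\omega_1$-strongly compact} if every proper $\kappa$-complete filter, on any set, extends to a countably complete ultrafilter \cite{bm}.
The existence of such a cardinal implies that of a measurable cardinal, and so it is refuted by $V=L$.
The following proof adapts the standard ultrafilter argument for compactness.

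\begin{theorem}\label{thm:large}
For every real-valued logic, the following are equivalent.
\begin{enumerate}
\item There is an infinite cardinal $\lambda$ such that, for every set of atoms, some axiom system whose rules have at most $\lambda$ premises is sound and strongly complete.
\item There is an $\omega_1$-strongly compact cardinal.
\end{enumerate}
\end{theorem}
\begin{proof}
The first condition holds for $\lambda$ if and only if
\begin{equation}\label{compact}
\text{whenever }\Gamma\models\gamma,\text{ there is }\Delta\subseteq\Gamma\text{ with }|\Delta|\leq\lambda\text{ and }\Delta\models\gamma.
\end{equation}
In one direction, induction shows that each line of a proof depends on at most $\lambda$ members of $\Gamma$.
In the other, take all valid inferences with at most $\lambda$ premises as rules.

Let $\lambda$ be $\omega_1$-strongly compact, and let $I$ be the set of subsets of $\Gamma$ of size at most $\lambda$.
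Assume that each $\Delta\in I$ has a model $M_\Delta$ that falsifies $\gamma$.
The sets $\{\Delta\in I:\delta\in\Delta\}$, for $\delta\in\Gamma$, generate a proper $\lambda$-complete filter.
Extend it to a countably complete ultrafilter $U$.
Every function from $I$ to $[0,1]$ is constant on a set in $U$, as we see by comparing it with each rational number.
Let $M(A)$ be this constant for the function $\Delta\mapsto M_\Delta(A)$.
On any finite set of atoms, $M$ agrees with $M_\Delta$ for $U$-almost all $\Delta$.
So $M$ satisfies $\Gamma$ and falsifies $\gamma$.
This proves (\ref{compact}).

Conversely, assume (\ref{compact}), and let $\mathcal F$ be a proper $\lambda^+$-complete filter on a set $I$.
Take an atom $A_f$ for each $f\colon I\to[0,1]$, and write $A_X$ when $f$ is the characteristic function of $X$.
For $i\in I$, let $M_i(A_f)=f(i)$.
Let $\Gamma$ consist of the sentences that hold in $M_i$ for $\mathcal F$-almost all $i$.
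Any $\lambda$ members of $\Gamma$ hold in a common $M_i$, so by (\ref{compact}), applied to a conclusion $(A;\emptyset)$, there is a model $M$ of $\Gamma$.
Put $U=\{X:M(A_X)=1\}$.
The set $\Gamma$ contains sentences saying that $A_X\in\{0,1\}$, that $A_{I\setminus X}=1-A_X$, that $A_{X\cap Y}=\min\{A_X,A_Y\}$, and that $A_X=1$ if $X\in\mathcal F$.
So $U$ is an ultrafilter extending $\mathcal F$.

Given a partition $X_1,X_2,\ldots$ of $I$, let $f$ equal $1/n$ on $X_n$.
Then $\Gamma$ says that $A_f\in\{1,1/2,1/3,\ldots\}$, and for each $n$ it says that $A_f=1/n$ implies $A_{X_n}=1$.
So some $X_n$ is in $U$.
Hence $U$ is countably complete, and $\lambda^+$ is $\omega_1$-strongly compact.
\end{proof}

\noindent\textbf{Open problem:}
Does ZFC alone prove the equivalence in Theorem~\ref{thm:exact} for graphs with $\cont^+$ vertices?

\section{The size of proofs}\label{sec:size}

By Theorem~\ref{thm:main}, every consequence of a countable set of premises has a proof, and we saw that its size can be taken to be at most $\cont$.
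We now ask when there is a countable proof.
For arbitrary information sets, the answer again depends on the graph.
A \emph{ray} is a one-way infinite path.

\begin{theorem}\label{thm:ray}
The following hold for every real-valued logic.
\begin{enumerate}
\item If $G$ has no ray, $\Gamma$ is over $G$, and $\Gamma\models\gamma$, then $\gamma$ has a proof from $\Gamma$ of size at most $|\Gamma|+\aleph_0$.
\item If $G$ has a ray, then some countable $\Gamma$ over $G$ has a consequence whose smallest proof has size $\cont$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first part, let $\kappa=|\Gamma|+\aleph_0$.
Delete the atoms that do not occur in $\Gamma\cup\{\gamma\}$, so that $G$ has at most $\kappa$ vertices.
Let $F\supseteq\at(\gamma)$ be finite, and let $C$ be a component of $G-F$.
Let $\Gamma_C$ consist of the members of $\Gamma$ that have an atom in $C$; all their atoms lie in $F\cup C$.
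Let $\varepsilon(F,C)$ be the sentence $(F;E)$, where $E$ is the set of $p\in[0,1]^F$ that extend to an assignment on $F\cup C$ satisfying $\Gamma_C$.
Call $(F,C)$ \emph{bad} if $\varepsilon(F,C)$ has no proof from $\Gamma$ of size at most $\kappa$.

Let $v\in C$ and $F'=F\cup\{v\}$.
Consider the sentences $\varepsilon(F',C')$, for the components $C'$ of $C-v$, together with the members of $\Gamma$ whose atoms lie in $F'$.
They imply $\varepsilon(F,C)$, because extensions to the different sets $C'$ can be combined.
So by Lemma~\ref{lem:local}, if $(F,C)$ is bad, then some $(F',C')$ is bad.
This $C'$ contains a neighbor of $v$, which we can use as the next $v$.
Continuing in this way produces a ray.
Hence no pair is bad.

Now take $F=\at(\gamma)$.
The sentences $\varepsilon(F,C)$, together with the members of $\Gamma$ whose atoms lie in $F$, say that the values on $F$ extend to a model of $\Gamma$.
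So they imply $\gamma$, and Lemma~\ref{lem:local} gives the required proof.

For the second part, let $v_0,v_1,\ldots$ be a ray, and let $\rho$ be a bijection from $[0,1]$ to the initial ordinal $\cont$.
Let $\Gamma$ consist of the sentences $(v_n,v_{n+1};\{(a,b):\rho(a)>\rho(b)\})$.
It has no model, so it implies $(v_0;\emptyset)$.
Fix $\theta<\cont$.
For $\alpha\leq\theta$, let $W^\alpha$ consist of the partial models $p$ whose domain meets the ray in $\{v_0,\ldots,v_n\}$ for some $n\geq0$, and for which
\[
\rho(p(v_0))>\cdots>\rho(p(v_n))\geq\omega\cdot\alpha .
\]
If $\beta<\alpha$, then such a sequence can be continued by $\omega\cdot\beta+m,\ldots,\omega\cdot\beta+1,\omega\cdot\beta$ for any finite $m$.
So Lemma~\ref{lem:rank} applies.
Since $\omega\cdot\theta<\cont$, the set $W^\theta$ is nonempty, and its members violate $(v_0;\emptyset)$.
Hence this sentence is not line $\theta$ of any proof from $\Gamma$.
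\end{proof}

The last example uses a well-ordering of the reals.
For the information sets that arise in analysis, no condition on the graph is needed.
Recall that a set is analytic if it is a continuous image of a closed subset of $\omega^\omega$, and coanalytic if its complement is analytic.
Borel preimages of analytic sets are analytic.
For a Borel set the continuous map can be chosen injective, and it then sends Borel sets to Borel sets \cite[13.7, 14.4, 15.1]{kechris}.
The truth functions of {\L}ukasiewicz, G\"odel, and product logic are all Borel.

\begin{theorem}\label{thm:analytic}
Assume that the truth functions are Borel.
Let $\Gamma$ be a countable set of analytic sentences, and let $\gamma$ be coanalytic.
Then $\Gamma\models\gamma$ if and only if $\gamma$ has a countable proof from $\Gamma$.
If the sentences in $\Gamma\cup\{\gamma\}$ are Borel, then the countable proof can be taken to be Borel.
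\end{theorem}
\begin{proof}
One direction is soundness.
For the other, write $\Gamma=\{\delta_1,\delta_2,\ldots\}$, adding an axiom and allowing repetitions if necessary.
Let $F_n$ be the set of atoms in $\gamma,\delta_1,\ldots,\delta_n$.
Put $P_0=[0,1]^{F_0}\setminus[\gamma]_{F_0}$, and $P_n=[\delta_n]_{F_n}$ for $n\geq1$.
These sets are analytic, so $P_n=g_n(Z_n)$ with $Z_n\subseteq\omega^\omega$ closed and $g_n$ continuous.
For a finite sequence $u$, let $P_{n,u}$ be the image under $g_n$ of the members of $Z_n$ that extend $u$.

Call $E\subseteq[0,1]^{F_n}$ \emph{refuted} if $(F_n;[0,1]^{F_n}\setminus E)$ has a countable proof from $\Gamma$.
In the Borel case, we require this proof to be Borel, and we choose each $g_n$ injective, so that all the sets below are Borel.
The empty set is refuted.
Assume that $\gamma$ has no proof of the required kind.
By Lemma~\ref{lem:local}, the set $P_0$ is not refuted.

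We construct unrefuted sets $E_n\subseteq[0,1]^{F_n}$ and sequences $z_i\in\omega^\omega$.
At stage $n$, the first $n$ entries of $z_0,\ldots,z_n$ will have been chosen, and
\begin{equation}\label{approx}
p\res F_i\in P_{i,\,z_i\res n}\qquad\text{for all }p\in E_n\text{ and }i\leq n.
\end{equation}
Start with $E_0=P_0$.
Given $E_n$, let $E=\{p\in P_{n+1}:p\res F_n\in E_n\}$.
There are countably many ways to choose one more entry of each of $z_0,\ldots,z_n$ and the first $n+1$ entries of $z_{n+1}$.
For each way, take the set of $p\in E$ that satisfy the conditions in (\ref{approx}) for $n+1$.
These sets cover $E$.
So the sentences that exclude them, together with $\delta_{n+1}$, imply the sentence that excludes $E_n$.
If all of these sets were refuted, then by Lemma~\ref{lem:local} so would be $E_n$.
Let $E_{n+1}$ be one that is not refuted.

Choose $p_n\in E_n$ for each $n$.
By (\ref{approx}), for $n\geq i$ we have $p_n\res F_i=g_i(w_{i,n})$ for some $w_{i,n}\in Z_i$ that extends $z_i\res n$.
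Since $Z_i$ is closed and $g_i$ is continuous, $z_i\in Z_i$ and $p_n\res F_i$ converges to $g_i(z_i)\in P_i$.
So the maps $p_n$ converge at every atom of $\bigcup_i F_i$.
A model that extends their limit satisfies every $\delta_i$ and falsifies $\gamma$.
\end{proof}

The roles of analytic and coanalytic sets cannot be relaxed by allowing either one in the place of the other.

\begin{theorem}\label{thm:sharp}
Fix any real-valued logic and distinct atoms $A,B_1,B_2,\ldots$.
Let $P\subseteq[0,1]$ be analytic but not Borel.
There is a countable set $\Gamma$ of clauses such that
\[
\Gamma\models(A;P)\qquad\text{and}\qquad\Gamma\cup\{(A;[0,1]\setminus P)\}\models(A;\emptyset),
\]
and neither implication has a countable proof.
\end{theorem}
\begin{proof}
Write $P=g(\omega^\omega)$ with $g$ continuous.
For a finite sequence $u$, let $C_u$ be the closure of $\{g(z):z\text{ extends }u\}$.
Code $j\in\omega$ by the truth value $1/(j+1)$.
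Put in $\Gamma$ the clauses which say that $B_n$ is not $0$ and is not strictly between two consecutive codes.
For each $u$ and each rational interval $J$ disjoint from $C_u$, also put in $\Gamma$ the clause which says that if $B_1,\ldots,B_{|u|}$ code $u$, then $A\notin J$.
In a model of $\Gamma$, the atoms $B_n$ code some $z\in\omega^\omega$, and the value of $A$ lies in $\bigcap_n C_{z\res n}=\{g(z)\}$.
This gives both implications.

Define sets $D^\alpha_u$ by recursion on $\alpha<\omega_1$.
A point $x$ is in $D^\alpha_u$ if $x\in C_u$, and for all $\beta<\alpha$ and $m>|u|$ there is an extension $u'$ of $u$ of length $m$ with $x\in D^\beta_{u'}$.
These sets decrease as $\alpha$ grows.
By induction they are Borel, and $g(z)\in D^\alpha_{z\res n}$ for all $z$ and $n$.
Thus $P\subseteq D^\alpha_\emptyset$.

Fix $\theta<\omega_1$.
Since $P$ is not Borel, there is $x\in D^\theta_\emptyset\setminus P$.
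For $\alpha\leq\theta$, let $W^\alpha$ consist of the partial models that send $A$ to $x$, and whose values on the atoms $B_n$ are defined on an initial segment and code a sequence $u$ with $x\in D^\alpha_u$.
The sets $C_u$ shrink as $u$ is extended, so these partial models violate no member of $\Gamma\cup\{(A;[0,1]\setminus P)\}$.
The other assumptions of Lemma~\ref{lem:rank} hold by the definition of $D^\alpha_u$.
The map $A\mapsto x$ belongs to $W^\theta$, and it violates both $(A;P)$ and $(A;\emptyset)$.
So neither sentence is line $\theta$ of a proof, even from the larger set of premises.
\end{proof}

\section{Dealing with weights and quantifiers}\label{sec:weights}

The weighted formulas of \cite{frg} need no new argument.
We have allowed any set of connectives, so each choice of weights can be treated as a connective of its own.
All the theorems above therefore apply, with Theorem~\ref{thm:analytic} requiring each weighted truth function to be Borel.

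We turn to first-order formulas over a fixed nonempty domain $D$, the setting of \cite[Section~3]{bfn}.
We use a relational vocabulary without built-in equality.
A model gives each $r$-ary predicate symbol a value in $[0,1]^{D^r}$.
A formula with $n$ free variables then has a value in $[0,1]^{D^n}$, where the quantifiers are interpreted by infima and suprema.
The information set of a sentence is a subset of the product of the value spaces of its components.
In the axiom and the rules, replace each copy of $[0,1]$ by the appropriate value space.
Call a tuple \emph{good} if it respects the connectives and quantifiers, and its entries for atomic formulas come from a single interpretation of the predicate symbols.
The predicate symbols play the role of atoms, with $R$ represented by the component $R(x_1,\ldots,x_r)$.

\begin{theorem}\label{thm:fo}
Theorem~\ref{thm:main} holds for first-order MD-sentences over any fixed domain $D$.
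If $D$ is countable, then so does Theorem~\ref{thm:analytic}.
\end{theorem}
\begin{proof}
Section~\ref{sec:completeness} uses three facts about the semantics.
The value of a formula depends only on the finitely many atoms in it.
The tuple of values in a model is good.
And a good tuple on a finite set closed under subformulas is the tuple of values in some model.
All three hold here, the last by induction on formulas.

The Borel part of Lemma~\ref{lem:local} and the proof of Theorem~\ref{thm:analytic} also use that the value spaces are Polish, that the value of a formula is a Borel function of the values of its atoms, and that the good tuples form a Borel set.
For countable $D$, the value spaces are compact and metrizable, and the connectives and the countable infima and suprema are Borel maps between them.
The condition on atomic formulas defines a compact set, since it describes a continuous image of a product of value spaces.
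So those proofs apply as well.
\end{proof}

\section{Related work}\label{sec:related}

The closest results are the completeness theorems for finite sets of premises of Fagin, Riegel, and Gray \cite{frg} and of Badia, Fagin, and Noguera \cite{bfn}.
The sentences, the finitary rules, and the idea of Lemma~\ref{lem:local} come from \cite{frg}.
The paper \cite{bfn} also treats varying domains, which we do not.

Infinitary rules have a long history in real-valued logic.
Hay \cite{hay} used one for {\L}ukasiewicz logic.
Ku{\l}acka \cite{kulacka} proved strong completeness for the logic of continuous t-norms, and Vidal, Bou, Esteva, and Godo \cite{vbeg} did so for t-norm logics with truth constants and the operator $\triangle$.
B\'{\i}lkov\'a, Cintula, and L\'avi\v{c}ka \cite{bcl} gave a general Lindenbaum lemma for countably axiomatized infinitary logics.
These completeness theorems concern preservation of the value $1$ in particular logics, and do not cover arbitrary truth functions or information sets.
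The proof of Theorem~\ref{thm:analytic} combines the method of Rasiowa and Sikorski \cite{rs}, familiar from infinitary logic \cite{karp}, with the splitting argument of Lusin's separation theorem.
The sets $D^\alpha_u$ in Theorem~\ref{thm:sharp} are a variant of the classical Borel approximations to an analytic set \cite{kechris}.

Atserias, Kolaitis, and Vardi \cite{akv} studied join, projection, and weakening as a proof system for finite constraint problems, and related refutations of bounded width to pebble games.
Lemma~\ref{lem:strategy} is an infinitary counterpart.
Theorems in which the shape of a finite problem determines whether local consistency implies global consistency are due to Beeri, Fagin, Maier, and Yannakakis \cite{bfmy} and to Atserias, Bulatov, and Dalmau \cite{abd}.
The device in Lemma~\ref{lem:small}, of answering with the history of the play, also underlies the correspondence of Abramsky and Shah \cite{as} between Ehrenfeucht--Fra\"{\i}ss\'e games and forest covers.
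That an uncountable inverse system of surjections can have an empty limit was shown by Henkin \cite{henkin}; see also Waterhouse \cite{waterhouse}.

Theorem~\ref{thm:indep} rests on the cited results of Pitz, Jensen, Shelah, and Eklof and Shelah.
The contrast between diamonds and uniformization is the one known from Shelah's work on the Whitehead problem.
Komj\'ath \cite{komjath} proved analogous independence results for list colorings of infinite graphs, and Lemma~\ref{lem:guess} is a diagonal argument of that kind.
Bagaria and Magidor \cite{bm} characterized $\omega_1$-strongly compact cardinals by compactness properties, and Feller and Holy \cite{fh} characterize large cardinals through list colorings.
We claim no novelty for the method of Theorem~\ref{thm:large}.

\section{Conclusions}

Once information sets may be intersected infinitely many at a time, the axiomatization of MD-sentences is strongly complete for countably many atoms, in every truth-functional real-valued logic.
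For up to continuum many atoms, normal spanning trees describe exactly the graphs on which it remains complete.
For graphs of unrestricted size, the same description depends on the axioms of set theory.
In the case closest to applications, with Borel connectives, countably many Borel premises, and a Borel conclusion, every valid inference has a countable proof that uses only Borel sentences.

\end{document}
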